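\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,upgreek}
\usepackage[text={6.5in,9.5in},centering]{geometry}
\usepackage{enumitem}
\setlist[enumerate,1]{label=\textup{(\alph*)},leftmargin=*}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\conc}[2]{\mathrm{Conc}(#1\,;\,#2)}
\newcommand{\dtv}[2]{d_{\mathrm{TV}}(#1,#2)}
\newcommand{\set}[1]{\underline{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathrm{E}\,}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pii}{\uppi}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
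\DeclareMathOperator{\re}{Re}

\begin{document}
\title{L\'evy concentration and smoothness inequalities for random diagonal
sums under arbitrary doubly stochastic weights with polylogarithmically
small entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $W=(w_{j,r})$ be a doubly stochastic $n\times n$ matrix, let $\pi$ be a
random permutation with probabilities proportional to $\prod_jw_{j,\pi(j)}$,
and let $S_n=\sum_jX_{j,\pi(j)}$, where the $X_{j,r}$ are independent of each
other and of $\pi$. Suppose that, for all real $u_j$ and $v_r$, the positions
with $|X_{j,r}-u_j-v_r|>t$ carry in expectation at least a fraction $\alpha$
of the weight of $W$. We prove that $S_n$ lies in any interval of length $t$
with probability at most $C/(\alpha\sqrt n)$, provided that
$\max w_{j,r}\le(\alpha/\log(2n))^A$. Here $A$ and $C$ are absolute constants.
The order in $\alpha$ and $n$ is optimal. No expansion or connectivity is
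assumed. In particular, the result covers uniform perfect matchings of every
regular bipartite graph of degree at least $(\log(2n)/\alpha)^A$, a setting in
which the central limit theorem can fail. Under a similar condition on $W$,
the total variation distance between $S_n$ and $1+S_n$ is $O(n^{-1/2})$ if the
$X_{j,r}$ are integer valued, have bounded second moments and are uniformly far
from the form $u_j+v_r$ modulo every prime. The proofs rest on a decomposition
of the law of $\pi$ into products over expanding blocks and on an inequality
for complex permanents of such blocks.
\end{abstract}

\section{Introduction and main results}\label{s1}

Many proofs of local limit theorems and of distributional approximations need
a bound for the L\'evy concentration function or for the smoothness of a random
variable $Y$; see, for instance, Petrov \cite{Pe}, R\"ollin and Ross \cite{RR}
and Barbour, R\"ollin and Ross \cite{BRR}. These quantities are
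\[
\conc{Y}{t}=\sup_{y\in\RR}P(y\le Y\le y+t),\qquad
\dtv{Y}{1+Y}=\frac12\sum_{k\in\ZZ}|P(Y=k)-P(Y=k-1)|,
\]
where $t\ge0$ and, in the second case, $Y$ is integer valued. For sums of $n$
independent terms, the Kolmogorov--Rogozin inequality and its analogue for the
smoothness give bounds of order $n^{-1/2}$; see Mattner and Roos \cite{MR}.
We prove bounds of this order for sums along a weighted random permutation.

We write $\set n=\{1,\dots,n\}$, where $n\ge2$. The letters $C$ and $c$ stand
for positive absolute constants that may change from line to line, and the
constants implied by $O(\cdot)$ are absolute as well. Let $W=(w_{j,r})$ be a
doubly stochastic $n\times n$ matrix and put
\[
\delta=\max_{j,r}w_{j,r}.
\]
Let $\pi$ be a random permutation of $\set n$ whose distribution $P_W$ is given
by
\[
P(\pi=\rho)=\frac1{\per W}\prod_{j=1}^nw_{j,\rho(j)},
\]
where $\per$ denotes the permanent. Let $X=(X_{j,r})$ be a matrix of independent
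real random variables that is independent of $\pi$. We study the random diagonal
sum
\[
S_n=\sum_{j=1}^nX_{j,\pi(j)}.
\]
If $W$ is $1/d$ times the biadjacency matrix of a $d$-regular bipartite graph,
then $\delta=1/d$, the permutation $\pi$ is a uniformly distributed perfect
matching, and $S_n$ is its total weight.

The classical case is $w_{j,r}=1/n$. Normal approximation in this case was
studied by Hoeffding \cite{Ho} and Bolthausen \cite{Bo}, among others, and
local approximation in \cite{BRR}. The work closest to ours is Roos \cite{Ro},
which gives explicit bounds of order $n^{-1/2}$ for $\conc{S_n}{t}$ and
$\dtv{S_n}{1+S_n}$ when $\pi$ is uniform. Finer concentration bounds for
uniform $\pi$, in particular for constant matrices of rank one, are due to
Do et al.\ \cite{Do}, Berger et al.\ \cite{BBDV} and Hunter, Pohoata and Zhu
\cite{HPZ}. Non-uniform weights occur in permutation tests for truncated data,
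see Diaconis, Graham and Holmes \cite{DGH}. Granet and Joos \cite{GJ} proved
Poisson approximations for perfect matchings of dense regular robust expanders,
and Duan, Lyu and Powell \cite{DLP} obtained Gaussian fluctuations for certain
dense weights.

The method of \cite{Ro} finds $\lfloor n/2\rfloor$ conditionally independent
transpositions in $\pi$. This is impossible for general $W$, since a sparse
graph need not contain any cycle of length four. Even the probabilities of
single edges can be far from $w_{j,r}$: an edge of a regular bipartite graph
may lie in all but an exponentially small fraction of the perfect matchings,
see Ab\'ert et al.\ \cite{ACFK}. We know of no earlier bound of order
$n^{-1/2}$ that applies to arbitrary sparse regular bipartite graphs.

If $X$ is \emph{additive}, that is, $X_{j,r}=u_j+v_r$ with constants $u_j$ and
$v_r$, then $S_n$ is constant. If $X$ is additive modulo $q$, then $S_n$ stays in
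one residue class. We measure the distance from these two obstructions by
\begin{align*}
\alpha(t)=\alpha_W(t)&=\inf_{u,v\in\RR^n}\frac1n\sum_{j,r}
w_{j,r}P(|X_{j,r}-u_j-v_r|>t),\\
\beta&=\inf_{q\text{ prime}}\ \min_{u,v\in\ZZ^n}\frac1n\sum_{j,r}
w_{j,r}P(X_{j,r}\not\equiv u_j+v_r \bmod q),
\end{align*}
where $\beta$ is defined for integer valued entries only. Both numbers lie in
$[0,1]$. Our results are the three theorems of this section, which are proved
in Section~\ref{s2}.

\begin{theorem}\label{t1}
There are absolute constants $A$ and $C$ with the following property. If $t\ge0$
and
\begin{equation}\label{e1}
\delta\le\Big(\frac{\alpha(t)}{\log(2n)}\Big)^A,
\end{equation}
then
\begin{equation}\label{e2}
\conc{S_n}{t}\le\frac{C}{\alpha(t)\sqrt n}.
\end{equation}
\end{theorem}

\begin{theorem}\label{t2}
There are absolute constants $A$ and $C$ with the following property. Let the
$X_{j,r}$ be integer valued with $\EE X_{j,r}^2\le B^2$, where $B\ge1$. If
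$\delta\le(\beta/(B\log(2n)))^A$, then
\[
\dtv{S_n}{1+S_n}\le\frac{CB^2}{\beta^3\sqrt n}.
\]
\end{theorem}

For constant entries and $t=0$, Theorem~\ref{t1} is a Littlewood--Offord theorem
for perfect matchings.

\begin{corollary}
Let $G$ be a $d$-regular bipartite graph with $n$ vertices in each class and
with real edge weights. Suppose that at least $\alpha dn>0$ weights have to be
changed to make the weighting additive, and that $d\ge(\log(2n)/\alpha)^A$. Then
at most a fraction $C/(\alpha\sqrt n)$ of the perfect matchings of $G$ have any
given total weight.
\end{corollary}

\begin{remark}
\begin{enumerate}
\item For uniform $\pi$, a union bound shows that the parameters $\eta(t)$ and
$\xi$ of \cite{Ro} satisfy $\eta(t)\le2\alpha(t/4)$ and $\xi\le4\beta$. If they
are bounded away from zero, our theorems therefore recover the order $n^{-1/2}$
obtained there, for the smoothness under an extra moment assumption. In this
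special case the bounds of \cite{Ro} have small explicit constants and a better
dependence on the parameters.

\item For general $W$, the order in \eqref{e2} cannot be improved. Let $k\ge2$ and
let $d$ be even. Take groups $R_1,\dots,R_k$ of rows and $C_1,\dots,C_k$ of
columns, each of size $d$, and join $R_i$ completely to $C_i$ and $C_{i+1}$, with
indices modulo $k$. In a perfect matching of this $2d$-regular graph, the number
$Y$ of edges from $R_i$ to $C_{i+1}$ does not depend on $i$, and $P(Y=y)$ is
proportional to $\binom dy^k$. Put $X_{j,r}=1$ on $R_1\times C_2$ and $X_{j,r}=0$
elsewhere. Every cycle of length $2k$ through $R_1,C_2,R_2,\dots,R_k,C_1$ has
alternating sum $1$, and averaging over these cycles gives $\alpha(0)=1/(2k)$.
Now take $n/(kd)$ disjoint copies. If $k\le d$, then $\Var Y\le Cd/k$, so that
$\Var S_n\le C\alpha(0)^2n$. Chebyshev's inequality yields
$\conc{S_n}{0}\ge c/(\alpha(0)\sqrt n)$.

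\item Some condition that links $\delta$ and $\alpha(t)$ is necessary. If
$k\ge2d\log n$ in (b), then $P(Y\ne d/2)\le d\ee^{-k/d}\le d/n^2$ and hence
$\conc{S_n}{0}\ge1-1/n$, although $\alpha(0)$ can be of order $\delta/\log n$. We
do not know whether the logarithm in \eqref{e1} can be removed, so graphs of
bounded degree are not covered. The exponent $A$ given by our proof is very large.

\item Our assumptions do not imply asymptotic normality. Take one copy of the
graph in (b) with $k=d$, so that $n=d^2$. Let $X_{j,r}$ be a Bernoulli variable
with mean $\frac12$, increased by $1$ on all the sets $R_i\times C_{i+1}$. Both
theorems apply for large $d$, with $\alpha(0),\beta\ge\frac12$. However,
$(S_n-\EE S_n)/\sqrt n$ converges in law to the sum of a normal variable and an
independent integer valued variable with probabilities proportional to
$\ee^{-2y^2}$.
\end{enumerate}
\end{remark}

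The next theorem is the reason why no expansion has to be assumed. Rows and
columns are called \emph{lines}. We regard them as the vertices of a bipartite
graph whose \emph{edges} are the positions $e=(j,r)$ of the positive entries. The
connected components of a doubly stochastic matrix are square submatrices, which
we call its \emph{blocks}. A block of size $1\times1$ is \emph{trivial}. We write
$|W'-W|_1=\sum_e|w'_e-w_e|$.

\begin{theorem}\label{t3}
Let $\delta\le10^{-4}$ and $h\in(0,1)$. There is a random doubly stochastic
matrix $W'=W'(\pi)$ such that
\begin{enumerate}
\item the conditional distribution of $\pi$ given $W'$ is $P_{W'}$;
\item every nontrivial block of $W'$ has second largest singular value at most
$1-h^2/2$, and its entries satisfy $w'_e\le600w_e$;
\item $\displaystyle\EE\exp\Big(\frac{|W'-W|_1^2}{4n}\Big)
\le\exp\Big(Cn\big(\sqrt{h\log(2n)}+\sqrt\delta\,\big)\Big)$.
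\end{enumerate}
\end{theorem}

\begin{remark}
Given $W'$, the restrictions of $\pi$ to the blocks are independent. Splitting a
graph into expanders by removing sparse cuts is a standard technique, see Kannan,
Vempala and Vetta \cite{KVV}. Here, however, conditioning $\pi$ on a cut destroys
double stochasticity, and restoring it may create new sparse cuts and large
entries. Part (c) says that the resulting cascade changes $W$ very little if
$\delta$ and $h\log(2n)$ are small.
\end{remark}

\section{Proofs}\label{s2}

We identify a permutation with its set of positions and with its permutation
matrix. The following known results will be used.
\begin{enumerate}[label=\textup{(K\arabic*)}]
\item A doubly stochastic $n\times n$ matrix has permanent at least
$n!/n^n\ge\ee^{-n}$ (Egorychev \cite{Eg}, Falikman \cite{Fa}).
\item An $m\times m$ zero-one matrix with $k$ ones in each row has permanent at
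most $(k!)^{m/k}$ (Br\`egman \cite{Br}). The permanent is linear in each row, so
a stochastic $m\times m$ matrix with entries at most $1/k$ has permanent at most
$((k!)^{1/k}/k)^m\le\ee^{-m}(\ee k)^{m/k}$.
\item If a symmetric stochastic matrix gives weight at least $h|S|$ to the edges
leaving $S$, for every set $S$ of at most half of the indices, then its second
largest eigenvalue is at most $1-h^2/2$ (Sinclair and Jerrum \cite{SJ}).
\item $\conc Y1\le C\int_{-1}^1|\EE\ee^{\ii sY}|\,\dd s$ (Esseen's inequality, see
\cite[Chapter 1]{Pe}).
\end{enumerate}

For doubly stochastic matrices $P$ and $Q$, let
\[
\KL(P|Q)=\sum_ep_e\log\frac{p_e}{q_e}
=\sum_e\Big(p_e\log\frac{p_e}{q_e}-p_e+q_e\Big).
\]
The terms of the last sum are non-negative. Let $\mathcal B$ be the polytope of
all doubly stochastic matrices that vanish wherever $W$ does. For a non-empty face
$F$ of $\mathcal B$, let $W_F$ be the minimizer of $\KL(\,\cdot\,|W)$ on $F$. The
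first lemma is a standard property of such projections, see Csisz\'ar \cite{Cs}.
The use of these minimizers for counting perfect matchings is familiar from
Cuckler and Kahn \cite{CK}.

\begin{lemma}\label{l1}
The conditional distribution of $\pi$ given $\pi\in F$ is $P_{W_F}$, and
\[
P(\pi\in F)=\ee^{-\KL(W_F|W)}\frac{\per W_F}{\per W}.
\]
For non-empty faces $F'\subseteq F$, we have
$\KL(W_{F'}|W)=\KL(W_{F'}|W_F)+\KL(W_F|W)$.
\end{lemma}

\begin{proof}
Since $p\log p$ has derivative $-\infty$ at $0$, the matrix $W_F$ lies in the
relative interior of $F$. Hence $F$ consists of the doubly stochastic matrices
supported on the edges of $W_F$, and the first order condition reads
\[
\sum_ep_e\log\frac{(W_F)_e}{w_e}=\KL(W_F|W)\qquad\text{for all }P\in F.
\]
Apply this to the permutations in $F$ and to $P=W_{F'}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We reveal information about $\pi$ step by step, keeping track of a face $F$ that
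contains $\pi$. Initially $F=\mathcal B$. Write $\widetilde W=W_F$ and choose a
set $Q$ of edges of $\widetilde W$ as follows, breaking ties by a fixed rule.
\begin{itemize}
\item Type 1. If an edge $e$ of a nontrivial block satisfies
$\widetilde w_e>600w_e$, let $Q=\{e\}$.
\item Type 2. Otherwise, suppose that a set $S$ consists of at most half of the
lines of a nontrivial block, and that the edges leaving $S$ have total
$\widetilde W$-weight less than $h|S|$. Let $Q$ be the set of these edges.
\end{itemize}
We observe $Q'=Q\cap\pi$ and replace $F$ by its face on which $p_e=1$ for
$e\in Q'$ and $p_e=0$ for $e\in Q\setminus Q'$. Each edge of $Q$ then either
disappears or forms a trivial block. So no edge is examined twice, and eventually
neither type applies. Let $W'$ be the final $\widetilde W$. It determines the
final face, so Lemma~\ref{l1} gives (a). Part (b) follows from (K3), applied to
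the bipartite graph of a block.

For (c), fix a possible value $W'$. Let $E_0$ be the set of its trivial blocks and
$K=\KL(W'|W)$. By Lemma~\ref{l1}, (K1), and (K2) with
$k=\lfloor1/(600\delta)\rfloor$, the probability $P(W')$ of this value satisfies
\[
P(W')\le\exp\big(-K+|E_0|+Cn\sqrt\delta\,\big).
\]
We estimate the two factors $\ee^{-K/2}$ of $\ee^{-K}$ in different ways.

First we split $K$ according to rows. Let $d_j\le2$ be the $\ell^1$-distance
between the $j$th rows of $W'$ and $W$. The row of $e\in E_0$ contributes
$\log(1/w_e)$. Any other row $j$ contributes at least $d_j^2/2$, by Pinsker's
inequality. Since $\sum_jd_j^2\ge|W'-W|_1^2/n$, we get
\[
\ee^{-K/2}\le\exp\Big(-\frac{|W'-W|_1^2}{4n}\Big)\prod_{e\in E_0}\ee\sqrt{w_e}.
\]

Next we split $K$ according to steps, using Lemma~\ref{l1}. If we keep only the
terms with $e\in Q$, we see that a step contributes at least
$\sum_{e\in Q}\widetilde w_e+\sum_{e\in Q'}(\log(1/\widetilde w_e)-1)$. The sets
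$Q'$ are disjoint subsets of $E_0$, and $\ee^2\sqrt{w_e}\le1$ for all $e$.
Consequently
\begin{equation}\label{e3}
P(W')\exp\Big(\frac{|W'-W|_1^2}{4n}\Big)\le\ee^{Cn\sqrt\delta}
\prod_{\text{steps}}\Big(\prod_{e\in Q}\ee^{-\widetilde w_e/2}
\prod_{e\in Q'}\ee^{5/2}\sqrt{\widetilde w_ew_e}\Big).
\end{equation}

The factor belonging to one step, summed over all $Q'\subseteq Q$, is at most
\begin{equation}\label{e4}
\exp\Big(\sum_{e\in Q}\big(\ee^{5/2}\sqrt{\widetilde w_ew_e}
-\widetilde w_e/2\big)\Big).
\end{equation}
For type 1 this is at most $1$, because $4\ee^5<600$. After a step of type 2, each
line of $S$ lies in a trivial block or in a block contained in $S$. Hence, during
one run, a line belongs to at most $\log_2(2n)$ of the sets $S$. The weights
$\widetilde w_e$ examined in steps of type 2 therefore add up to at most
$2hn\log_2(2n)$. The corresponding weights $w_e$ add up to at most $n$. By the
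Cauchy--Schwarz inequality, the product of the numbers \eqref{e4} along any run is
at most $\exp(Cn\sqrt{h\log(2n)})$.

After division by \eqref{e4}, the factors in \eqref{e3} are sub-probabilities for
the transitions in the decision tree, so their products add up to at most $1$ over
all runs. Summing \eqref{e3} over $W'$ gives (c).
\end{proof}

We now turn to a single block. Let $\circ$ denote the entrywise product. For a
complex matrix $Z$ with $|z_e|\le1$ for all $e$, put
\[
D_W(Z)=\min_{|u_j|=|v_r|=1}\ \sum_{j,r}w_{j,r}
\big(1-\re(z_{j,r}\overline{u_j}v_r)\big).
\]
This quantity is additive over blocks. For uniform weights, permanents of this
kind were estimated by Roos \cite{Ro2} with a different method.

\begin{theorem}\label{t4}
There is an absolute constant $L_0$ such that the following holds for all integers
$L\ge L_0$. Let $W$ be a doubly stochastic $m\times m$ matrix with $m\le\ee^L$,
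with entries at most $L^{-4000}$ and with second largest singular value at most
$1-1/L$. If $|z_e|\le1$ for all $e$, then
\begin{equation}\label{e5}
\frac{|\per(W\circ Z)|}{\per W}\le\Big(1+\frac{D_W(Z)}{40}\Big)^{-10}+\ee^{-5L}.
\end{equation}
Further, if $\pi$ has distribution $P_W$ and the $a_e$ are real, then
\begin{equation}\label{e6}
\Var\sum_{e\in\pi}a_e\le2\sum_ew_ea_e^2.
\end{equation}
\end{theorem}

The proof needs five lemmas. In these, the assumptions of Theorem~\ref{t4} hold
and $L$ is sufficiently large. Put
\[
\ell=L^4,\qquad\theta=\ell^{-200},\qquad\varepsilon=\ell^{-500},\qquad
\tau=\ee^{-L^3/20},\qquad p_e=P(e\in\pi).
\]
Thus $w_e\le\varepsilon^2$ and $m\ge\varepsilon^{-2}$. If $J$ is the matrix with
entries $1/m$, then $\|W-J\|\le1-1/L$ in the spectral norm. Hence a complex
function $g$ on the $2m$ lines with mean $g_*$ satisfies
\begin{equation}\label{e7}
\sum_x|g_x-g_*|^2\le L\sum_{j,r}w_{j,r}|g_j-g_r|^2.
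\end{equation}
Here and below, $x$ denotes a line, $j$ a row and $r$ a column.

For a complex array $b=(b_e)$ indexed by the edges, let
$\|b\|_p=(\sum_ew_e|b_e|^p)^{1/p}$ for $p\in\{1,2\}$ and
$\|b\|_\infty=\max_e|b_e|$. Let $\sigma(b)\in\CC^{2m}$ be the vector of the line
sums $\sigma_x(b)=\sum_{e\in x}w_eb_e$. Their mean over the rows equals their mean
over the columns and is denoted by $\sigma_*(b)$. With the unweighted norms
$|\cdot|_p$ we have $|\sigma(b)|_p\le2\|b\|_p$. Finally, let
\[
[b]=\max\big\{\varepsilon\|b\|_\infty,\ \ell^4|\sigma(|b|)|_\infty\big\},
\qquad f(b)=\EE\prod_{e\in\pi}(1+b_e)=\frac{\per(W\circ(1+b))}{\per W}.
\]
Then $[\,\cdot\,]$ is a norm and $[b]\le\ell^4\|b\|_\infty$.

For a matrix $V$ and a permutation $\rho$, let $V_\rho=(v_{j,\rho(j')})_{j,j'}$. A
\emph{walk} of length $k$ is a sequence of rows $j_0,\dots,j_k$, and its
$V_\rho$-weight is $\prod_{i=1}^kv_{j_{i-1},\rho(j_i)}$. The idea of counting long
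switchings by means of rapidly mixing walks is taken from Granet and Joos
\cite{GJ}.

\begin{lemma}\label{l2}
Let $[b]\le1$, $\kappa=|\sigma(b)|_\infty$ and
\begin{gather*}
V=W\circ(1+b),\qquad V^+=W\circ(1+|b|),\\
R=\Big(\frac{\sigma_j(b)+\sigma_r(b)-\sigma_*(b)}m\Big)_{j,r},\qquad V^0=V-R.
\end{gather*}
Let $\rho$ be any permutation.
\begin{enumerate}
\item For $\ell/4\le k\le\ell$, the entries of $m(V^0_\rho)^k$ are $1+O(\tau^2)$.
The entries of the right-hand side of
\begin{equation}\label{e8}
(V_\rho)^k-(V^0_\rho)^k=\sum_{i=1}^k(V_\rho)^{i-1}R_\rho(V^0_\rho)^{k-i}
\end{equation}
are $O(\ell\kappa/m)$, even if the entries of $V$, $R$ and $V^0$ are replaced by
their moduli.
\item Let $k\in\{\ell-1,\ell\}$, fix $j_0$ and $j_k$, and let $I$ be a set of rows.
Consider the walks in which $j_i=j_{i'}$ for some $i<i'$ with $(i,i')\ne(0,k)$, or
$j_i\in I$ for some $0<i<k$. Their total $V^+_\rho$-weight is
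$O(\varepsilon\ell(\ell+|I|)/m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The lines of $V-W$ have $\ell^1$-norm at most $\ell^{-4}$, and the entries of $R$
have modulus at most $3\kappa/m\le3\ell^{-4}/m$. Hence $\|V^0-J\|\le1-1/(2L)$. All
line sums of $V^0$ equal $1$, so $(V^0_\rho)^k=J+(V^0_\rho-J)^k$. Since
$m\ee^{-\ell/(8L)}\le\tau^2$, the first claim follows. The second one holds because
the lines of $V$ and $V^0$ have $\ell^1$-norm at most $1+4\ell^{-4}$.

For (b), let $T=V^+_\rho$. Its entries are at most $2\varepsilon$. For
$1\le i\le\ell$, the matrix $T^i$ has line sums at most $2$ and entries at most
$4\varepsilon$. If also $i\ge\ell/4$, its entries are at most $2/m$, by (a) applied
to $|b|$. The walks with $j_i=j_{i'}$ have weight
\[
\sum_j(T^i)_{j_0,j}(T^{i'-i})_{j,j}(T^{k-i'})_{j,j_k}.
\]
The middle exponent and at least one outer exponent are positive, and the largest
exponent is at least $\ell/4$. So the product of the middle factor and a suitable
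outer factor is at most $8\varepsilon/m$, and the other outer factor sums to at
most $2$. Similarly, the walks that visit a given row at a given time $0<i<k$ have
weight at most $8\varepsilon/m$.
\end{proof}

Let $U$ consist of a set of rows and a set of columns of the same size $|U|$. We
write $H_V(U)$ for the permanent of $V$ with these lines deleted. If $e$ is a
position outside these lines, then $U+e$ is obtained by adding its row and its
column. Part (b) of the next lemma is proved by an iteration in the manner of the
Kirkwood--Salsburg equations, see Ruelle \cite[Chapter 4]{Ru}.

\begin{lemma}\label{l3}
We use the notation of Lemma \ref{l2}.
\begin{enumerate}
\item If $[b]\le1$ and $|U|\le2\ell^2$, then $H_{V^+}(U)=(1+O(1/\ell))\per V^+$. In
particular, $p_e=(1+O(1/\ell))w_e$, and $P(E\subseteq\pi)\le2\prod_{e\in E}w_e$
whenever $|E|\le\ell$.
\item For each edge $e$, there is a polynomial $G_e$ such that, for $[b]\le1$,
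\begin{equation}\label{e9}
|G_e(b)-1|\le C(\ell^3\kappa+\varepsilon\ell^5)\le1.
\end{equation}
If in addition $\|1+b\|_\infty\le1+1/m$, then
\begin{equation}\label{e10}
\frac{\partial f}{\partial b_e}(b)=w_e\big(G_e(b)f(b)+O(\tau)\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $|U|\le2\ell^2$, let $I$ be the set of rows of $U$, and let $e=(j,r)$ be any
position outside the lines of $U$. Put
\[
\Sigma=\sum\ \prod_{i=1}^{\ell}v_{j_i,r_i}\prod_{i=1}^{\ell-1}v_{j_{i+1},r_i}\
H_V\big(U+(j_1,r_1)+\dots+(j_\ell,r_\ell)\big).
\]
The sum runs over distinct rows $j_1=j,j_2,\dots,j_\ell$ and distinct columns
$r_1,\dots,r_{\ell-1},r_\ell=r$ outside $U$. We expand the permanent and merge
either the second or the first product with its terms. This gives two formulas of
the form
\begin{equation}\label{e11}
\Sigma=\sum_\rho v(\rho)\cdot(\text{total $V_\rho$-weight of the admissible walks}).
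\end{equation}
Here $\rho$ runs over the bijections between the rows and columns outside a set
$U'$, and $v(\rho)$ is the corresponding term of $H_V(U')$. We extend $\rho$ to a
permutation by a fixed bijection on $U'$. The two cases are as follows.
\begin{itemize}
\item $U'=U+e$, the extension contains $e$, and the walks have length $\ell$ and
lead from $j$ to $j$. A walk is admissible if it avoids $I$ and only its two ends
coincide.
\item $U'=U$, and the walks have length $\ell-1$ and lead from $\rho^{-1}(r)$ to
$j$. A walk is admissible if it avoids $I$ and all its rows are distinct. If
$\rho(j)=r$, there is no such walk.
\end{itemize}

Apply this to $V^+$ in place of $V$. By Lemma~\ref{l2},
\[
m\Sigma=(1+O(\ell^{-3}))H_{V^+}(U+e)
=(1+O(\ell^{-3}))\big(H_{V^+}(U)-v^+_eH_{V^+}(U+e)\big).
\]
Thus $H_{V^+}(U+e)=(1+O(\ell^{-3}))H_{V^+}(U)$, which proves (a).

Now let $V$ be complex and $|U|<\ell^2$. Multiply \eqref{e11} by $m$. Write the sum
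over the admissible walks as the sum over all walks with the given ends minus the
sum over the inadmissible ones, and insert \eqref{e8} for the former. The power of
$V^0_\rho$ contributes $H_V(U')+O(\tau^2)H_{|V|}(U')$. In all other terms, we
multiply out the matrix products and sum over the values of $\rho$ on the rows
visited. We obtain a list of expressions
\[
\chi\sum_\rho v(\rho)\mathbf 1\{E\subseteq\rho\}.
\]
Here $\chi$ is $\pm m$ times a product of entries of $V$, $R$ and $V^0$, and $E$ is
a set of at most $\ell$ positions, which contains $e$ in the first case. The form
of the list does not depend on $b$, and $\chi$ is a polynomial in $b$.

We discard the expressions for which no $\rho$ contains $E$. Any other expression
equals $\chi\prod_{e'\in E'}v_{e'}\,H_V(U'+E')$, where $E'$ is the part of $E$
outside the lines of $U'$. By (a),
\[
|\chi|\prod_{e'\in E'}|v_{e'}|
\le2|\chi|\prod_{e'\in E'}v^+_{e'}\,\frac{H_{V^+}(U'+E')}{H_{V^+}(U')}
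=2|\chi|\,P^+(E\subseteq\rho),
\]
where $P^+$ gives $\rho$ the probability $v^+(\rho)/H_{V^+}(U')$. For fixed $\rho$,
Lemma~\ref{l2} shows that the sum of $|\chi|$ over the expressions with
$E\subseteq\rho$ is $O(\ell\kappa+\varepsilon\ell^3)$. The only exception is the
second case with $\rho(j)=r$. There the sum is $O(1)$, and this event has
$P^+$-probability $O(\varepsilon)$.

We equate the two formulas for $m\Sigma$. This expresses $H_V(U+e)-H_V(U)$, up to
the terms with $\tau^2$, as a combination of minors whose coefficients have total
modulus $O(\ell\kappa+\varepsilon\ell^3)$. Building up a set $U$ with
$|U|\le\ell^2$ one position at a time, we get
\begin{equation}\label{e12}
H_V(U)=\per V+\sum_{|U''|\le|U|+\ell}c_{U,U''}(b)H_V(U'')+O(\ell^2\tau^2H^*),
\end{equation}
where $H^*=\max_{|U''|\le2\ell^2}H_{|V|}(U'')$ and the $c_{U,U''}$ are polynomials
with
\[
\sum_{U''}|c_{U,U''}(b)|\le C(\ell^3\kappa+\varepsilon\ell^5)\le\frac13.
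\]

Start with the set $U$ formed by the two lines of an edge $e$, and apply
\eqref{e12} in $\ell$ rounds, each time to all minors that remain. We arrive at
\[
H_V(e)=G_e(b)\per V+O\big((\ell^2\tau^2+3^{-\ell})H^*\big)
\]
with a polynomial $G_e$ satisfying \eqref{e9}. If $\|1+b\|_\infty\le1+1/m$, then
$H^*\le2\ee\per W$ by (a). Since $\partial f/\partial b_e=w_eH_V(e)/\per W$, this
proves \eqref{e10}.
\end{proof}

\begin{lemma}\label{l4}
Inequality \eqref{e6} holds. If $\|1+b\|_\infty\le1$ and
$|\sigma(|b|)|_\infty\le\theta$, then
\begin{equation}\label{e13}
\Big|f(b)-\exp\Big(\sum_ep_eb_e\Big)\Big|
\le C\ell^{11}\big(\theta\|b\|_2^2+\|b\|_2|\sigma(b)|_2\big)+\ee^{-5L}.
\end{equation}
\end{lemma}

\begin{proof}
On the polydisc $\|b\|_\infty\le1/(4m)$, we have $|f-1|\le\frac12$ and $[b]\le1$.
There, \eqref{e10} gives $\partial\log f/\partial b_e=w_e(G_e+O(\tau))$. Let
$\Lambda_k$ and $G_e^{(k)}$ be the $k$th derivatives of $\log f$ and $G_e$ at $0$,
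regarded as symmetric multilinear forms. For $0\le k\le10L$, we have
$C\tau(4mk)^k\le\sqrt\tau$, so Cauchy's estimate yields
\begin{equation}\label{e14}
\Big|\Lambda_{k+1}(a,b_1,\dots,b_k)-\sum_ew_ea_eG_e^{(k)}(b_1,\dots,b_k)\Big|
\le\sqrt\tau\,\|a\|_1\prod_{i=1}^k\|b_i\|_\infty.
\end{equation}
We shall use Schur's test in the following form: a symmetric bilinear form that is
bounded by $K\|a\|_1\|a'\|_\infty$ is also bounded by $K\|a\|_2\|a'\|_2$.

Let $b$ be as in the lemma and $\lambda=\ell^4\theta$, so that $[b]\le\lambda$. We
have $|G_e(y'a'+yb)|\le2$ if $|y'|\le1/(2\ell^4\|a'\|_\infty)$ and
$|y|\le1/(2\lambda)$. Cauchy's estimate, \eqref{e14}, the inequality
$\sqrt\tau\le\lambda^{10L}$ and Schur's test now give, for $1\le k\le10L$,
\begin{equation}\label{e15}
|\Lambda_{k+1}(a,a',b,\dots,b)|\le C\ell^4k!\,(2\lambda)^{k-1}\|a\|_2\|a'\|_2.
\end{equation}

For $\Lambda_2$ we need a better bound. Let $\widehat a$ be the orthogonal
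projection of $a$, with respect to $\|\cdot\|_2$, onto the arrays whose line sums
vanish. Then $(a-\widehat a)_{j,r}=g_j+g_r$, where $g$ solves
$g+\mathcal Wg=\sigma(a)$ with
$\mathcal W=\big(\begin{smallmatrix}0&W\\W^{\mathsf T}&0\end{smallmatrix}\big)$.
A solution is
\[
g=\tfrac12\sigma_*(a)\mathbf 1
+\sum_{i=0}^\infty(-\mathcal W)^i\big(\sigma(a)-\sigma_*(a)\mathbf 1\big).
\]
For $p\in\{1,2,\infty\}$, the $i$th term of the series has norm at most
$2|\sigma(a)|_p\min\{1,2m\ee^{-i/L}\}$. Hence
\begin{equation}\label{e16}
\|a-\widehat a\|_p\le CL^2|\sigma(a)|_p\le\ell|\sigma(a)|_p.
\end{equation}

On the multiples of $\widehat{a'}$ we have $\kappa=0$, so \eqref{e9} gives
$|G_e^{(1)}(\widehat{a'})|\le C\varepsilon\ell^9\|\widehat{a'}\|_\infty$. By
\eqref{e14} and \eqref{e16}, the symmetric form
$\Lambda_2(\widehat a,\widehat{a'})$ is bounded by
$C\varepsilon\ell^{11}\|a\|_1\|a'\|_\infty$. Therefore
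\begin{equation}\label{e17}
|\Lambda_2(\widehat a,\widehat a)|\le C\varepsilon\ell^{11}\|a\|_2^2.
\end{equation}
For real $a$, the variance in \eqref{e6} is unchanged if $a$ is replaced by
$\widehat a$. It thus equals
$\sum_ep_e\widehat a_e^{\,2}+\Lambda_2(\widehat a,\widehat a)\le2\|a\|_2^2$, which
proves \eqref{e6}.

Next,
$\Lambda_2(b,b)=\Lambda_2(\widehat b,\widehat b)
+\Lambda_2(b-\widehat b,b+\widehat b)$. So \eqref{e15}--\eqref{e17} imply
\begin{equation}\label{e18}
|\Lambda_2(b,b)|\le C\varepsilon\ell^{11}\|b\|_2^2+C\ell^5\|b\|_2|\sigma(b)|_2.
\end{equation}
For $y\in[0,1]$, we have $\|1+yb\|_\infty\le1$. Hence $|f(yb)|\le1$ and, by
\eqref{e10},
\[
\frac{\dd}{\dd y}f(yb)=f(yb)\sum_ew_eb_eG_e(yb)+O(m\tau).
\]
The coefficient of $y^k$ in $G_e(yb)$ has modulus at most $2\lambda^k$. Together
with \eqref{e14}, this gives
\[
\sum_ew_eb_eG_e(yb)=\sum_{k=0}^{10L}\frac{y^k}{k!}\Lambda_{k+1}(b,\dots,b)
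+O(m\sqrt\tau+m\lambda^{10L}).
\]
The term with $k=0$ is $\sum_ep_eb_e$. The other terms are bounded by \eqref{e18}
and \eqref{e15}. So $\frac{\dd}{\dd y}f(yb)$ differs from $f(yb)\sum_ep_eb_e$ by at
most the right-hand side of \eqref{e13}. Since $\re\sum_ep_eb_e\le0$ and $f(0)=1$,
variation of constants proves \eqref{e13}.
\end{proof}

In the next two lemmas, let $T=W_\pi$. A closed walk $j_0,\dots,j_\ell=j_0$ is
\emph{simple} if $j_1,\dots,j_\ell$ are distinct. Its \emph{new} positions are
$e_i=(j_{i-1},\pi(j_i))$ and its \emph{old} positions are $(j_i,\pi(j_i))$, where
$i\in\set\ell$. To \emph{switch} a simple walk means to replace its old positions
in $\pi$ by the new ones and to reverse the walk. This is an involution. It
exchanges old and new positions, and it preserves the product of
$\prod_{e\in\pi}w_e$ and the $T$-weight of the walk.

\begin{lemma}\label{l5}
Let $\|1+b\|_\infty\le1$, and let $b'$ be obtained from $b$ by setting the entries
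in a line $x$ equal to zero. Then
\[
|f(b)-(1+\sigma_x(b))f(b')|\le C\varepsilon\ell^2(1+\|b\|_2).
\]
\end{lemma}

\begin{proof}
By symmetry, we may assume that $x$ is a row $j$. Given $\pi$, we give each closed
walk of length $\ell$ from $j$ a mass equal to $m$ times its $T$-weight. Let
$\langle\cdot\rangle$ denote summation over the simple walks followed by
expectation in $\pi$. By Lemma~\ref{l2}, for every $\pi$, the walks with
$e_1=(j,r)$ have mass $w_{j,r}(1+O(\tau))$, and the walks that are not simple have
mass $O(\varepsilon\ell^2)$.

Let $\pi'$ be the result of switching, and let $F(\pi)=\prod_{e\in\pi}(1+b'_e)$. Up
to errors $O(\varepsilon\ell^2)$, we have
\[
f(b)=\langle(1+b_{j,\pi(j)})F(\pi)\rangle=\langle(1+b_{e_1})F(\pi')\rangle,
\qquad(1+\sigma_j(b))f(b')=\langle(1+b_{e_1})F(\pi)\rangle.
\]
Since switching exchanges old and new positions, and $b'_{e_1}=0$,
\[
\langle|F(\pi')-F(\pi)|\rangle\le2\sum_{i=2}^\ell\langle|b_{e_i}|\rangle.
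\]
Given $\pi$, the walks with $e_i=(j',r)$ have mass
$m(T^{i-1})_{j,j'}w_{j',r}(T^{\ell-i})_{\pi^{-1}(r),j}$.

If $2\le i\le\ell/2$, this is at most $2\nu_{j'}w_{j',r}$ with a probability vector
$\nu$ whose entries are at most $\varepsilon^2$. If $\ell/2<i<\ell$, it is at most
$2\nu_rw_{j',r}$ with such a vector. For $i=\ell$, the latter bound holds after
averaging over $\pi$, with $\nu_r=p_{j,r}\le2\varepsilon^2$. In each case, the
Cauchy--Schwarz inequality gives $\langle|b_{e_i}|\rangle\le C\varepsilon\|b\|_2$.
\end{proof}

In the following lemma, disjoint long cycles take over the role that transpositions
play in \cite{Ro}. The first step of its proof follows Bandeira, Singer and
Spielman \cite{BSS}.

\begin{lemma}\label{l6}
If $|z_e|\le1$ for all $e$ and $D:=D_W(Z)\ge\ell^7$, then
$|\per(W\circ Z)|\le\ee^{-5L}\per W$.
\end{lemma}

\begin{proof}
Multiplying lines of $Z$ by numbers of modulus one, we may assume that
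$D=\sum_ew_ey_e$ with $y_e=1-\re z_e$. Let $V=W\circ Z$, and let $\zeta_e$ be
independent random variables of modulus one with means $z_e$.

\emph{Step 1.} Put $\Delta=1-\|V\|$. Choose $u,v\in\CC^m$ of Euclidean norm
$\sqrt m$ such that $\sum w_{j,r}z_{j,r}\overline{u_j}v_r=m\|V\|$. Then
\[
\sum w_{j,r}(|u_j|-|v_r|)^2\le\sum w_{j,r}\EE|u_j-\zeta_{j,r}v_r|^2=2m\Delta.
\]
The function $g=(|u|,|v|)$ on the lines has mean square $1$. By \eqref{e7},
$\sum_x(g_x-1)^2\le2\sum_x(g_x-g_*)^2\le4Lm\Delta$. If we replace the $u_j$ and
$v_r$ by their phases, we obtain $2D\le3(2m\Delta+4Lm\Delta)$. Thus
$\Delta\ge D/(9Lm)$.

\emph{Step 2.} Given $\pi$, let $\omega$ be a random closed walk of length $\ell$,
with arbitrary starting row and with probability proportional to its $T$-weight.
The normalizing constant is $\tr T^\ell=1+O(\tau)$, and $\omega$ visits a given row
with probability at most $2\ell/m$. Let $z^+$ and $z^-$ be the products of the
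$z_e$ over the new and the old positions of $\omega$, with multiplicities. Then
\[
\EE\big(z^+\overline{z^-}\,\big|\,\pi\big)=\frac{\tr\widetilde T^\ell}{\tr T^\ell},
\qquad\text{where }
\widetilde T=V_\pi\,\mathrm{diag}\big(\overline{z_{j,\pi(j)}}\big).
\]
We have $\|\widetilde T\|\le1-\Delta$, and $|\widetilde T|\le T$ entrywise. For
$\ell/4\le k\le\ell$, the Hilbert--Schmidt norm of $T^k$ is $1+O(\tau)$. Writing
$\widetilde T^\ell$ as the product of $\widetilde T$ and two such powers of
$\widetilde T$, we see that $|\tr\widetilde T^\ell|\le1-\Delta+O(\tau)$. Hence
\begin{equation}\label{e19}
\EE\big(1-\re(z^+\overline{z^-})\,\big|\,\pi\big)\ge\frac D{10Lm}.
\end{equation}

We now bound the contribution of the walks that are not simple. For numbers
$z_1,\dots,z_k$ in the closed unit disc,
$1-\re\prod_iz_i\le k\sum_i(1-\re z_i)$. On the unit circle this is the
Cauchy--Schwarz inequality, and the general case follows by averaging. Put
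$Y=\sum_{e\in\pi}y_e$. By cyclic symmetry, the contribution to \eqref{e19} is at
most
\[
2\ell^2\,\EE\big((y_{j_0,\pi(j_1)}+y_{j_0,\pi(j_0)})
\mathbf 1\{\omega\text{ not simple}\}\,\big|\,\pi\big)
\le\frac{C\varepsilon\ell^4(D+Y)}m.
\]
For the last inequality, we apply Lemma~\ref{l2}(b) with $k=\ell$ to the second
summand. We apply it with $k=\ell-1$ to the first summand if $j_1\ne j_0$. If
$j_1=j_0$, we use $w_{j_0,\pi(j_0)}\le\varepsilon^2$.

Expanding the power and using Lemma~\ref{l3}(a) and $y_e\le2$, we get
$\EE Y^\ell\le2(D+2\ell)^\ell\le2(3D)^\ell$. Thus $P(Y>9D)\le2\cdot3^{-\ell}$. Put
\[
q(\omega)=\tfrac14\big(1-\re(z^+\overline{z^-})\big)
\mathbf 1\{\omega\text{ simple}\}\in[0,\tfrac12],\qquad
q_*=\EE(q(\omega)\,|\,\pi).
\]
We have shown that $q_*\ge D/(50Lm)$ if $Y\le9D$. Note also that
$\frac12|z^++z^-|\le1-q(\omega)$.

\emph{Step 3.} Given $\pi$, take $M=\lfloor m/\ell^4\rfloor$ independent copies
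$\omega_1,\dots,\omega_M$ of $\omega$. Call a walk \emph{isolated} if it is simple
and shares no row with another one. Up to a factor $1+O(m\tau)$, the joint law is
$P_W$ times the product of the $T$-weights of the walks. The latter measure is
invariant under switching any isolated walk. These switchings commute and do not
change which walks are isolated. Averaging over them gives
\begin{equation}\label{e20}
\Big|\EE\prod_{e\in\pi}z_e\Big|
\le\EE\prod_{\omega_i\text{ isolated}}(1-q(\omega_i))+O(m\tau).
\end{equation}
Mark each $\omega_i$ independently with probability $q(\omega_i)$. The expectation
on the right is then the probability that no marked walk is isolated.

Fix $\pi$ with $Y\le9D$. Then $Mq_*\ge4\ell^2$. The number $K$ of marked walks is
binomial, so it lies in $[Mq_*/2,2Mq_*]$ except with probability at most
$2\ee^{-\ell}$. Condition on the set of marked indices, with $K$ in this range. The
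walks remain independent. A marked walk visits a given row with probability at most
$2\ell/(mq_*)$, and an unmarked one with probability at most $4\ell/m$.

We expose the walks one at a time, the marked ones first. A walk \emph{collides} if
it meets a marked walk exposed earlier. The conditional probabilities of collisions
are bounded by constants whose sum is at most
\[
K\ell\Big(\frac{2K\ell}{mq_*}+\frac{4M\ell}m\Big)\le\frac{8K}{\ell^2}.
\]
The marked walks that do not collide are simple and pairwise disjoint, so any other
walk meets at most $\ell$ of them. If none of them is isolated, there are therefore
at least $K/(\ell+1)\ge\ell$ collisions. By Chernoff's bound, this has probability
at most $(8\ee(\ell+1)/\ell^2)^{\ell}\le\ee^{-\ell}$. Hence the right-hand side of
\eqref{e20} is $O(\ee^{-\ell}+m\tau)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
By Lemmas \ref{l4} and \ref{l6}, it remains to prove \eqref{e5} for
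$D:=D_W(Z)\le\ell^7$. We may assume that the minimum defining $D$ is attained at
$u_j=v_r=1$. Let $b=Z-1$. Optimality in each single variable shows that
$\sigma_x(b)\in[-1,0]$ for all lines $x$. Further,
\[
\sum_ew_e\re b_e=-D,\qquad|\sigma(b)|_1=2D,\qquad\|b\|_2^2\le2D.
\]

Call a line $x$ \emph{heavy} if $\sigma_x(|b|)>\theta$. The number $k$ of heavy
lines is at most $4D/\theta^2$. Let $b'$ be obtained by setting $b$ equal to zero
on all heavy lines, one after another. This changes the sum of a line not yet
treated by at most $2k\varepsilon^2\le\varepsilon$. So $k$ applications of
Lemma~\ref{l5} give
\[
|f(b)|\le|f(b')|\prod_{x\text{ heavy}}(1+\sigma_x(b))+Ck\varepsilon\ell^6
\le|f(b')|\exp\Big(\sum_{x\text{ heavy}}\sigma_x(b)\Big)+\ell^{-80}D.
\]

If $x$ is not heavy, then $|\sigma_x(b)|\le\theta$ and
$|\sigma_x(b')-\sigma_x(b)|^2\le k\varepsilon^2\sigma_x(|b|^2)$. Hence
$|\sigma(b')|_2^2\le C\theta D$. Since $p_e\ge w_e/2$, Lemma~\ref{l4} yields
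\[
|f(b')|\le\exp\Big(\frac12\sum_ew_e\re b'_e\Big)+\ell^{-80}D+\ee^{-5L}.
\]
Together, these bounds give $|f(b)|\le\ee^{-D/2}+2\ell^{-80}D+\ee^{-5L}$. Finally,
\[
\big(\ee^{-D/2}+2\ell^{-80}D\big)(1+D/40)^{10}\le\ee^{-D/4}+2\ell^{-10}D\le1,
\]
because the middle expression is convex in $D$ and is at most $1$ at $D=0$ and at
$D=\ell^7$.
\end{proof}

We return to the setting of Section~\ref{s1}. For $s\in\RR$, let
$Z(s)=(\EE\ee^{\ii sX_{j,r}})$ and
\begin{equation}\label{e21}
N_W(s)=\sqrt{2D_W(Z(s))}=\min_{|u_j|=|v_r|=1}\Big(\sum_{j,r}w_{j,r}
\EE|u_j-\ee^{\ii sX_{j,r}}v_r|^2\Big)^{1/2}.
\end{equation}
The function $N_W$ is continuous and even, and it vanishes at $0$. It is also
subadditive, as one sees by multiplying minimizers. The next lemma combines
Theorems \ref{t3} and \ref{t4}.

\begin{lemma}\label{l7}
There is an absolute constant $A_0$ with the following property. Let
$\gamma\in(0,1]$ and $\delta\le(\gamma/\log(2n))^{A_0}$. Then there are an integer
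$L\ge2$ with $1/\gamma\le L\le n^{1/4000}$ and a random doubly stochastic matrix
$W'=W'(\pi)$ such that every block of $W'$ satisfies \eqref{e7},
\begin{gather}
P(|W'-W|_1>\gamma n)\le1/n,\label{e22}\\
|\EE(\ee^{\ii sS_n}\,|\,W')|\le C(1+N_{W'}(s)^2)^{-10}+n^{-4}
\qquad\text{for all }s\in\RR.\label{e23}
\end{gather}
If $\EE X_{j,r}^2\le B^2$ for all $j$ and $r$, then also
$\Var(S_n\,|\,W')\le3B^2n$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{t3} with $h=c_0\gamma^4/\log(2n)$, where $c_0$ is a small
absolute constant, and put $L=\lceil2/h^2\rceil$. Then
$\max\{L_0,\log n,1/\gamma\}\le L\le C(\log(2n)/\gamma)^8$. Since
$\log(2n)/\gamma\ge\log4>1$, a large $A_0$ ensures that
$1/n\le600\delta\le L^{-4000}$. With these choices, the right-hand side in
Theorem~\ref{t3}(c) is at most $\ee^{\gamma^2n/8}$. By Markov's inequality, the
probability in \eqref{e22} is at most $\ee^{-\gamma^2n/8}\le1/n$.

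Theorem~\ref{t4} applies to every nontrivial block of $W'$. For a trivial block,
\eqref{e5}, \eqref{e6} and \eqref{e7} are obvious, since there $|z_e|=1-D$. Given
$W'$, the characteristic function of $S_n$ is a product over at most $n$ blocks,
with factors of modulus at most $1$. So \eqref{e23} follows from \eqref{e5}, the
inequality $\prod_i(1+D_i/40)\ge1+\sum_iD_i/40$, and $n\ee^{-5L}\le n^{-4}$. For the
variance, we condition on $\pi$ and apply \eqref{e6} to $a_e=\EE X_e$.
\end{proof}

To use \eqref{e23}, we have to pass from the unimodular minimizers in \eqref{e21},
one for each frequency, to a single real additive matrix. The proof below uses
level sets as in Hal\'asz \cite{Ha} and additive quadruples as in Gowers \cite{Go}.
Its last step resembles the correlated rounding of Barak et al.\ \cite{Ba}. We
round by quantiles, because they commute with translations.

\begin{lemma}\label{l8}
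Let $W'$ be a doubly stochastic $n\times n$ matrix all of whose blocks satisfy
\eqref{e7}. If $\alpha':=\alpha_{W'}(1)\ge128Ln^{-7/8}$, then
\[
\int_{-1}^1(1+N_{W'}(s)^2)^{-10}\,\dd s\le\frac C{\alpha'\sqrt n}.
\]
\end{lemma}

\begin{proof}
For $\nu\ge1$, let $\mu(\nu)>0$ be the Lebesgue measure of
$\Omega(\nu)=\{s\in[-1,1]\,|\,N_{W'}(s)\le\nu\}$. Fix $\nu$ such that
$\mu(\nu)\nu^{-8}$ is at least half its supremum, and write $\Omega=\Omega(\nu)$
and $\mu=\mu(\nu)$. A dyadic decomposition bounds the integral by $C\mu\nu^{-8}$.
We may therefore assume that $\nu\le n^{1/16}$, and it suffices to show that
\begin{equation}\label{e24}
\mu\le\frac{C\nu}{\alpha'\sqrt n}.
\end{equation}

By subadditivity, the part of $\Omega+\Omega$ in any unit interval has a translate
inside $\Omega(4\nu)$. So $\Omega+\Omega$ has measure at most $4\mu(4\nu)\le C\mu$.
By the Cauchy--Schwarz inequality, the quadruples in $\Omega^4$ with
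$s_1+s_2=s_3+s_4$, parametrized by $(s_1,s_2,s_3)$, have measure at least $c\mu^3$.
Let $\langle\cdot\rangle$ denote the average over these quadruples.

For $s\in\Omega$, choose a minimizer in \eqref{e21} for $W'$ measurably, and denote
its value at the line $x$ by $g_x(s)$. Put
$\Gamma_x=g_x(s_1)g_x(s_2)\overline{g_x(s_3)g_x(s_4)}$. The exponentials cancel on
a quadruple, so Minkowski's inequality gives
$\sum w'_{j,r}|\Gamma_j-\Gamma_r|^2\le16\nu^2$.

In each block, choose a line $o$ that minimizes
$\langle|\Gamma_o-\Gamma_*|^2\rangle$, where $\Gamma_*$ is the mean over the block,
and divide all $g_x$ in the block by $g_o$. The result is still a minimizer, and
\eqref{e7} now gives
\[
\sum_x\langle|\Gamma_x-1|^2\rangle\le64L\nu^2.
\]
Call $x$ \emph{good} if $\langle|\Gamma_x-1|^2\rangle\le1$, that is,
$\langle\re\Gamma_x\rangle\ge\frac12$. At most $64L\nu^2\le\alpha'n/2$ lines are
not good.

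Let $\widehat g_x(y)=\int_\Omega g_x(s)\ee^{-\ii sy}\,\dd s$. For good $x$,
Plancherel's theorem gives
\[
|\widehat g_x|\le\mu,\qquad\int|\widehat g_x|^2=2\pii\mu,\qquad
\int|\widehat g_x|^4\ge c\mu^3.
\]
Hence there is an absolute constant $c_1>0$ such that the set where
$|\widehat g_x|>2c_1\mu$ carries at least half of the last integral. It follows
that $F_x=\max\{|\widehat g_x|-c_1\mu,0\}$ satisfies $\int F_x^2\ge c\mu$. Let
$\Phi_x$ be the distribution function with density $F_x^2/\int F_x^2$. Since
$\Omega\subseteq[-1,1]$,
\[
\sum_{k\in\ZZ}\max_{[k,k+1]}|\widehat g_x|^2
\le\int\big(|\widehat g_x|^2+2|\widehat g_x||\widehat g_x'|\big)\le6\pii\mu.
\]
So $F_x$ vanishes on all but $C/\mu$ of the intervals $[k,k+1]$. Thus
$\Phi_x(\ZZ)$ contains $0$ and $1$ and has at most $C/\mu$ elements.

Let $e=(j,r)$ be an edge with two good lines, fix the value of $X_e$, and define
$d_e\ge0$ by
\[
d_e^2=\frac1\mu\int_\Omega|g_j(s)-\ee^{\ii sX_e}g_r(s)|^2\,\dd s.
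\]
Then $\int(F_j(y)-F_r(y-X_e))^2\,\dd y\le2\pii\mu d_e^2$. As $\int F_j^2$ and
$\int F_r^2$ are of exact order $\mu$, this implies
\[
\sup_y|\Phi_j(y)-\Phi_r(y-X_e)|\le C_1d_e
\]
with an absolute constant $C_1$.

Let $\zeta$ be uniformly distributed on $(0,1)$ and independent of $X$. Put
$y_x=\inf\{y\,|\,\Phi_x(y)\ge\zeta\}$ for good $x$, and $y_x=0$ otherwise. Suppose
that $\zeta$ has distance more than $C_1d_e$ from $\Phi_j(\ZZ)$. Then
$\Phi_j(k)+C_1d_e<\zeta<\Phi_j(k+1)-C_1d_e$ for some integer $k$, and both $y_j$
and $y_r+X_e$ lie in $[k,k+1]$. Consequently
\[
P(|X_e-y_j+y_r|>1)\le\frac C\mu\,\EE d_e.
\]
Now $\sum_ew'_e\EE d_e^2\le\nu^2$ and $\sum_ew'_e=n$. Taking $u_j=y_j$ and
$v_r=-y_r$ in the definition of $\alpha'$ and averaging over $\zeta$, we obtain
\[
\alpha'n\le\frac{\alpha'n}2+\frac{C\nu\sqrt n}\mu.
\]
This proves \eqref{e24}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
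Put $\alpha=\alpha(t)$, which is positive by \eqref{e1}. We first find $t'>0$ with
$t'\ge t$ and $\alpha(t')\ge\alpha/2$. If $t>0$, we take $t'=t$.

If $t=0$, it suffices to show that $\lim_{t'\downarrow0}\alpha(t')\ge\alpha(0)$.
Let $t_k\downarrow0$ and let $a^{(k)}$ be additive matrices. Along a subsequence,
each entry $a^{(k)}_e$ converges in $[-\infty,\infty]$. Since linear subspaces are
closed, the finite limits are entries of an additive matrix $a$. Then
$\limsup_kP(|X_e-a_e^{(k)}|\le t_k)\le P(X_e=a_e)$ for all $e$, which gives the
claim.

Since $\conc{S_n}{t}\le\conc{S_n}{t'}$, we may rescale so that $t'=1$ and bound
$\conc{S_n}{1}$. If $A$ is large, \eqref{e1} allows us to apply Lemma~\ref{l7} with
$\gamma=\alpha/4$. If $|W'-W|_1\le\gamma n$, then
\[
\alpha_{W'}(1)\ge\frac\alpha4\ge\frac1L\ge128Ln^{-7/8}.
\]
For such $W'$, (K4), \eqref{e23} and Lemma~\ref{l8} bound the concentration
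function at $1$ of the conditional distribution of $S_n$ by $C/(\alpha\sqrt n)$.
Averaging over $W'$ and using \eqref{e22} completes the proof.
\end{proof}

For Theorem~\ref{t2}, one more lemma is needed.

\begin{lemma}\label{l9}
Under the assumptions of Theorem \ref{t2}, we have
$N_W(s)\ge\beta^2\sqrt n/(3B)$ for all $s\in[\pii/2,\pii]$.
\end{lemma}

\begin{proof}
Let $Q=\lceil5B/\beta\rceil\le6B/\beta$. By Dirichlet's approximation theorem,
there are coprime integers $p$ and $q$ with $1\le q\le Q$ such that $s_0=2\pii p/q$
satisfies $|s-s_0|\le2\pii/(qQ)$. Since $Q\ge5$, we have $q\ge2$. By subadditivity,
\[
N_W(s_0)\le N_W(s)+\frac{2\pii B\sqrt n}{qQ}.
\]

Take a minimizer $(u,v)$ in \eqref{e21} at $s_0$. Divide the unit circle into $q$
equal arcs, numbered cyclically, and rotate this partition uniformly at random. Let
$k_j$ and $k_r$ be the numbers of the arcs that contain $u_j$ and $v_r$. Then
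$\ee^{\ii s_0X_{j,r}}v_r$ lies in the arc with number $k_r+pX_{j,r}$ modulo $q$.
Two points at Euclidean distance $d$ lie in different arcs with probability at most
$qd/4$. So, for some rotation,
\[
\sum_{j,r}w_{j,r}P(pX_{j,r}\not\equiv k_j-k_r\bmod q)\le\frac q4\sqrt n\,N_W(s_0).
\]
Since $p$ is invertible modulo $q$ and $q$ has a prime divisor, the left-hand side
is at least $\beta n$. Hence
$4\beta\le QN_W(s)/\sqrt n+2\pii B/Q\le QN_W(s)/\sqrt n+2\beta$, and the claim
follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
If $A$ is large, Lemma~\ref{l7} applies with $\gamma=\beta^4/(72B^2)$. By
\eqref{e22} and convexity, it suffices to prove the bound conditionally on a value
$W'$ with $|W'-W|_1\le\gamma n$. All probabilities below are conditional on this
value.

By Lemma~\ref{l9}, $N_{W'}(s)^2\ge N_W(s)^2-4\gamma n\ge4\gamma n$ for
$s\in[\pii/2,\pii]$. If $0<|s|\le\pii$, some multiple $k|s|$ with an integer
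$k\le\pii/|s|$ lies in this interval. Subadditivity gives
$N_{W'}(s)^2\ge4\gamma ns^2/\pii^2$.

Let $k_0$ be an integer nearest to $\EE S_n$, and put $\varsigma=2B\sqrt n$ and
$\psi(s)=\EE\ee^{\ii s(S_n-k_0)}$. By Lemma~\ref{l7}, for $|s|\le\pii$,
\[
|\psi(s)|\le C(1+\gamma ns^2)^{-10}+n^{-4},\qquad
|\psi'(s)|\le\varsigma,\qquad|\psi''(s)|\le\varsigma^2.
\]
The numbers $a_k=P(S_n=k_0+k)-P(S_n=k_0+k-1)$ are the Fourier coefficients of
$F(s)=(1-\ee^{\ii s})\psi(s)$. We have $|F(s)|\le|s||\psi(s)|$ and
$|F''(s)|\le\varsigma^2|s|+3\varsigma$. Parseval's identity and
$\varsigma\ge\sqrt{\gamma n}$ give
\begin{align*}
\sum_k(\varsigma^2+k^2)a_k^2
&=\frac1{2\pii}\int_{-\pii}^{\pii}\overline F\,(\varsigma^2F-F'')\,\dd s\\
&\le C\int_{-\pii}^{\pii}(\varsigma^2s^2+\varsigma|s|)|\psi(s)|\,\dd s
\le\frac{C\varsigma^2}{(\gamma n)^{3/2}}.
\end{align*}
Since $\sum_k(\varsigma^2+k^2)^{-1}\le C/\varsigma$, the Cauchy--Schwarz inequality
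yields
\[
\sum_k|a_k|\le\frac{C\varsigma^{1/2}}{(\gamma n)^{3/4}}
\le\frac{CB^2}{\beta^3\sqrt n}.\qedhere
\]
\end{proof}

\end{document}
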